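\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{system}{System}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}

\title{Bounded Liouville Operators:\\ Least Norm, Kernel Regularity, and the Dimension of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liouville operators over reproducing kernel Hilbert spaces (RKHSs) are generally expected to be unbounded. This manuscript asks when they can be bounded, for a Lipschitz system on a compact forward invariant set and a continuous kernel that separates points, with derivatives taken along trajectories. Weighted occupation kernels always give such a space, and the infimum of the operator norm is $2\pi/P$, where $P$ is the infimum of the periods of the nonconstant periodic orbits. For $C^2$ systems with positive entropy, a prescribed modulus of continuity of the feature map is achievable if and only if a logarithmic integral converges, which excludes every H\"older modulus. The main result is an obstruction that is independent of coordinates. For any bounded operator $B$ on a separable Banach space, a boundedly supported ergodic measure of $e^B$ with positive entropy vanishes on every set of finite Hausdorff dimension. Hence, a linear differential equation with a bounded generator has no compact invariant set of finite Hausdorff dimension and positive entropy.
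\end{abstract}

\section{Introduction}

Let $\dot x=f(x)$ be a dynamical system on $\R^n$, and let $H$ be a RKHS over its state space. The occupation kernel method of Rosenfeld, Russo, Kamalapurkar, and Johnson \cite{rrkj} represents the dynamics by the Liouville operator $A_fg=\nabla g\cdot f$, and it represents a trajectory by the element of $H$ that integrates along it. The nonlinear system then becomes a linear differential equation in $H$. Those authors remark that $A_f$ should not be expected to be bounded over any RKHS, and they develop the theory for densely defined operators.

Unboundedness has shaped much of the subsequent work. Compactness has been obtained by rescaling the Liouville operator \cite{rkgj} or by smoothing it \cite{dgs}, and in both cases the operator is changed. For a class of analytic kernels that includes the Gaussian, even bounded composition operators arise only from affine maps \cite{iis}. Conversely, the sampling theorem of \cite{zeng} takes a space with a bounded generator as a hypothesis. Finite dimensional spaces of this kind are well understood and rare: they are obstructed by multiple isolated limit sets \cite{los}, and on compact state spaces they require the flow to come from a torus action \cite{ka}.

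Infinite dimensional spaces allow more. A single bounded operator on a Hilbert space contains a copy of every discrete time system on a compact metric space \cite{feldman}, and mean dimension theory embeds certain flows in spaces of band-limited signals \cite{gj}. These results are topological. They leave open how small a bounded Liouville operator can be, how regular its kernel can be, and how large the embedded attractor must be.

The present manuscript addresses these three questions for systems on compact forward invariant sets and continuous kernels that separate points. Its contributions are as follows.
\begin{itemize}
\item Every Lipschitz system has a bounded Liouville operator over a space built from weighted occupation kernels. The infimum of the norm is $2\pi/P$, with $P$ the infimum of the periods (Theorem \ref{thm:norm}). Thus Yorke's lower bound for Lipschitz constants \cite{yorke} is the only restriction.
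\item For $C^2$ systems with positive entropy, and for systems with two exponentially asymptotic complete trajectories, the achievable moduli of continuity are determined exactly (Theorem \ref{thm:modulus}).
\item Smooth flows on closed manifolds whose derivatives grow slowly, including some mixing flows, have bounded Liouville operators over spaces with $C^\infty$ kernels (Theorem \ref{thm:smooth}).
\item In a separable Banach space, a compact invariant set of $\dot v=Bv$ with $B$ bounded has zero entropy or infinite Hausdorff dimension (Theorem \ref{thm:dimension} and Corollary \ref{cor:dimension}). This fails for general bounded linear maps and for strongly continuous groups.
\end{itemize}

Several classical ideas are used. Band-limited filtering of orbits is familiar from \cite{gj}, the window function is Ingham's \cite{ingham}, and the passage to a shift is Rota's model \cite{rota}. The regularity threshold rests on the logarithmic integral \cite{koosis}. The dimension theorem needs a different argument, which cuts the frequency band into thin slices and shows that a small ball determines each slice for a long time once the preceding slices are known. Its chain of conditional measures is modeled on \cite{ly}. The closest earlier statement appears to be the theorem of Borichev, Sodin, and Weiss that a finitely valued stationary sequence with a spectral gap is periodic \cite{bsw}.

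Section \ref{sec:problem} formulates the problem, and Section \ref{sec:prelim} states the results that are quoted. Section \ref{sec:norm} gives the construction, Section \ref{sec:regularity} treats regularity, and Section \ref{sec:dimension} proves the dimension theorem. Examples, including the two simulated systems of \cite{rrkj}, are given in Section \ref{sec:examples} and are followed by a discussion in Section \ref{sec:discussion}.

\section{Problem formulation}\label{sec:problem}

Let $f:\R^n\to\R^n$ be locally Lipschitz, and let $X\subset\R^n$ be compact and forward invariant. After multiplication by a smooth cutoff equal to one near $X$, the field $f$ has compact support, a Lipschitz constant $L>0$, and a complete flow $\phi_t$. The set
\[
\Lambda=\bigcap_{t\ge0}\phi_t(X)
\]
consists of the points whose complete orbits lie in $X$. The system is said to have \emph{positive entropy} if $\phi_1|_\Lambda$ has positive topological entropy. Let $P$ be the infimum of the periods of the nonconstant periodic orbits in $X$, with $P=\infty$ if there are none. By \cite{yorke}, $P\ge2\pi/L$.

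Every RKHS $H$ over $X$ is taken to have a continuous kernel $K$. Its feature map is $x\mapsto K_x=K(\cdot,x)$, and $H$ is \emph{separating} if this map is injective. The occupation kernel of a trajectory $\gamma:[0,\tau]\to X$ is $\Gamma_\gamma=\int_0^\tau K_{\gamma(t)}\,dt$. Since the functions in $H$ need not be differentiable across trajectories, the occupation kernel identity of \cite{rrkj} is adopted as the definition.

\begin{definition}\label{def:liouville}
For $g,h\in H$, write $g\in\mathcal D(A_f)$ and $A_fg=h$ if
\[
g(\gamma(\tau))-g(\gamma(0))=\langle h,\Gamma_\gamma\rangle_H
\]
for every trajectory $\gamma:[0,\tau]\to X$ of $f$.
\end{definition}

Here $h(x)$ is the right derivative of $g(\phi_tx)$ at $t=0$. For spaces of continuously differentiable functions, $A_f$ is therefore the operator of \cite{rrkj}. It is closed, so it is bounded and densely defined exactly when $\mathcal D(A_f)=H$. This is the meaning of \emph{bounded} below.

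A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$. The space $H$ \emph{has modulus} $\omega$ if $\|K_x-K_y\|_H\le C\omega(|x-y|)$ for some $C$ and all $x\neq y$. The quantities of interest are
\[
\beta=\inf\{\|A_f\|:H\text{ is separating and }A_f\text{ is bounded over }H\}
\]
and the same infimum $\beta_\omega$ over spaces with modulus $\omega$, where $\inf\emptyset=\infty$. They will be expressed through
\[
J(\omega)=\int_1^\infty\log\frac1{\omega(e^{-t})}\,\frac{dt}{t^2}.
\]
Every H\"older modulus has $J(\omega)=\infty$. If $\omega(e^{-t})=\exp(-t/\log^pt)$ for large $t$, then $J(\omega)<\infty$ exactly when $p>1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bounded Liouville Operators}

\begin{lemma}\label{lem:linear}
If $A_f$ is bounded, then $K_{\phi_tx}=e^{tA_f^*}K_x$ for $x\in X$ and $t\ge0$. For $x\in\Lambda$ this holds for all real $t$.
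\end{lemma}

\begin{proof}
Definition \ref{def:liouville} gives $K_{\phi_\tau x}-K_x=\int_0^\tau A_f^*K_{\phi_tx}\,dt$, and this linear equation has a unique continuous solution. For $x\in\Lambda$, apply the result to $\phi_{-t}x$ and invert $e^{tA_f^*}$.
\end{proof}

\subsection{Functions of Exponential Type}

Set $\hat\chi(\xi)=\int\chi(t)e^{i\xi t}\,dt$. The \emph{spectrum} of a bounded continuous function $F$ on $\R$ is the smallest closed set $\Sigma$ such that $\int\chi F\,dt=0$ whenever $\hat\chi\in C_c^\infty(\R\setminus\Sigma)$. The next lemma combines the Paley--Wiener--Schwartz theorem, the Phragm\'en--Lindel\"of principle, and the Poisson inequality for bounded analytic functions \cite[Section 7.3]{hormander}, \cite[Chapter III]{koosis}. The vector valued form follows by applying functionals of norm one.

\begin{lemma}\label{lem:type}
Let $F$ be an entire function with values in a complex Banach space, with $\|F(z)\|\le Ce^{b|z|}$ on $\mathbb C$ and $\|F\|\le1$ on $\R$.
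\begin{enumerate}
\item[(a)] The spectrum of $F$ lies in $[-b,b]$. If $\hat\chi\in C_c^\infty$ equals one near $[-b,b]$, then $\int\chi F\,dt=F(0)$.
\item[(b)] If the spectrum lies in $[a,\infty)$, then for $z=s+iy$ with $y>0$,
\[
\log\|e^{-iaz}F(z)\|\le\frac1\pi\int_\R\frac{y\,\log\|F(t)\|}{(s-t)^2+y^2}\,dt.
\]
\item[(c)] If $F\not\equiv0$, then $\int_\R(1+t^2)^{-1}\log\|F(t)\|\,dt>-\infty$.
\end{enumerate}
\end{lemma}

\subsection{Entropy}

Let $T$ be an ergodic automorphism of a standard probability space with measure $\mu$. For a $T$-invariant $\sigma$-algebra $\mathcal F$, let $\mu_x^{\mathcal F}$ denote the conditional measures. For a finite partition $\mathcal Q$, let $\mathcal Q^N(x)$ be the atom of $\bigvee_{k=0}^{N-1}T^{-k}\mathcal Q$ containing $x$, and let $h(\mathcal Q\mid\mathcal F)$ be the conditional entropy rate. Three known results will be used.

\begin{enumerate}
\item[(E1)] (Conditional Shannon--McMillan--Breiman theorem \cite{down}.) Almost everywhere, $-N^{-1}\log\mu_x^{\mathcal F}(\mathcal Q^N(x))\to h(\mathcal Q\mid\mathcal F)$.
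\item[(E2)] (Abramov--Rokhlin formula \cite{down}.) If invariant $\sigma$-algebras $\mathcal F_0\subset\dots\subset\mathcal F_m$ run from the trivial one to the full one, then
\[
h_\mu(T)=\sum_{j=0}^{m-1}\sup_{\mathcal Q}h(\mathcal Q\mid\mathcal F_j).
\]
The $j$th supremum may be taken over the finite partitions from any algebra that generates $\mathcal F_{j+1}$.
\item[(E3)] (Ledrappier--Young \cite[Part I, Corollary 5.3]{ly}.) If $T$ is a $C^2$ diffeomorphism of a closed manifold and $h_\mu(T)>0$, then $h_\mu(T)=H_\mu(\xi\mid T\xi)$ for a measurable partition $\xi$ whose atoms lie in unstable manifolds. Two points of one unstable manifold approach each other exponentially in backward time.
\end{enumerate}

\section{Bounded Liouville Operators from Occupation Kernels}\label{sec:norm}

An occupation kernel integrates against the indicator of a time interval. The construction replaces this indicator by a window whose derivatives grow only geometrically.

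\begin{lemma}\label{lem:window}
Let $0\le a<b$, and let $W:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty W(t)t^{-2}dt<\infty$. There are a real smooth function $\chi$ and constants $C$ and $0<c<b$ such that $\hat\chi=1$ on $[-a,a]$ and
\begin{equation}\label{eq:window}
|\chi^{(k)}(t)|\le Cc^k\,\frac{e^{-W(|t|)}}{1+t^2},\qquad k\ge0,\ t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Put $V(t)=W(2t)+\log(1+4t^2)$ and $m_j=\lceil V(2^{j+1})\rceil$. Monotonicity and the integral condition give $V(t)=o(t)$ and $\sum_{j\ge0}m_j2^{-j}<\infty$. Choose $\delta>0$ with $c=a+3\delta<b$, and then $j_0$ with $e\sum_{j\ge j_0}m_j2^{-j}<\delta$. With $\sinc z=\sin z/z$, define
\[
\chi(z)=\frac{\sin((a+\delta)z)}{\pi z}\prod_{j\ge j_0}\sinc(e2^{-j}z)^{m_j}.
\]
Its transform is the indicator of $[-a-\delta,a+\delta]$ convolved with a probability measure on $(-\delta,\delta)$, so it equals one on $[-a,a]$.

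Note that $|\sinc z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. For $2^j\le|t|\le2^{j+1}$ with $j\ge j_0$, the $j$th factor gains $e^{-m_j}$. Hence
\[
|\chi(t+iy)|\le Ce^{\sigma|y|-V(|t|)},\qquad\sigma=a+2\delta.
\]
This settles $k=0$. For $k\ge1$ let $\rho=k/\sigma$. On the circle $|z-t|=\rho$ one has $|t|/2\le\max(|\operatorname{Re}z|,\rho)$, and so $V(|t|/2)\le V(|\operatorname{Re}z|)+V(\rho)$. Cauchy's estimate gives
\[
|\chi^{(k)}(t)|\le C\sigma^k\,k!\,(e/k)^k\,e^{V(k/\sigma)}\,e^{-V(|t|/2)}.
\]
Since $k!\,(e/k)^ke^{V(k/\sigma)}=e^{o(k)}$, \eqref{eq:window} follows.
\end{proof}

\begin{theorem}\label{thm:norm}
In the setting of Section \ref{sec:problem}, $\beta=2\pi/P$. Moreover, $\beta_\omega=2\pi/P$ for every modulus with $J(\omega)<\infty$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $H$ be separating with $A_f$ bounded, and let $x$ lie on a nonconstant orbit of period $p$. The function $t\mapsto K_{\phi_tx}$ is not constant, so it has a nonzero Fourier coefficient $v$ of some index $k\ne0$. Lemma \ref{lem:linear} gives $A_f^*v=(2\pi ik/p)v$ in the complexification of $H$. Hence $\|A_f\|\ge2\pi/p$.

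\emph{Construction.} Fix $\omega$ with $J(\omega)<\infty$, and fix $b>a=2\pi/P$. Take $\chi$ from Lemma \ref{lem:window} with $W(t)=-\log\omega(e^{-2Lt})$. Let $H_0$ be the RKHS of the Gaussian kernel $e^{-|x-y|^2}$ over $\R^n$, with feature map $G_x$. Define the weighted occupation kernels and the map $\Psi$ by
\begin{equation}\label{eq:feature}
\Gamma_x^{(k)}=\int_\R\chi^{(k)}(t)\,G_{\phi_tx}\,dt,\qquad
\Psi(x)=\big((-b)^{-k}\Gamma_x^{(k)}\big)_{k\ge0}.
\end{equation}
By \eqref{eq:window}, $\Psi$ is continuous from $X$ to $\ell^2(H_0)$. Let $H$ be the RKHS with kernel $\langle\Psi(x),\Psi(y)\rangle$. It consists of the functions $g_v=\langle v,\Psi(\cdot)\rangle$, and $\|g\|_H=\min\{\|v\|:g_v=g\}$.

Since $\Gamma^{(k)}_{\phi_sx}=\int\chi^{(k)}(t-s)G_{\phi_tx}\,dt$, its derivative in $s$ is $-\Gamma^{(k+1)}_{\phi_sx}$. With $S$ the backward shift on $\ell^2(H_0)$, this reads
\[
\Psi(\phi_\tau x)-\Psi(x)=\int_0^\tau bS\,\Psi(\phi_sx)\,ds.
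\]
Thus $A_fg_v=g_{bS^*v}$ for every $v$, and $\|A_f\|\le b$.

\emph{Separation.} Let $\nu_x$ be the image of $\chi(t)\,dt$ under $t\mapsto\phi_tx$. The function $\Gamma^{(0)}_x$ is the convolution of $\nu_x$ with a Gaussian, so $\Psi(x)=\Psi(y)$ implies $\nu_x=\nu_y$. Each of these signed measures has total mass $\hat\chi(0)=1$ and is carried by one orbit. Therefore $y=\phi_sx$ for some $s$, and there are three cases.

If $x$ is an equilibrium, then $y=x$. If $t\mapsto\phi_tx$ is injective, then $\chi(\cdot-s)=\chi$, which forces $s=0$ because $\chi$ is integrable and nonzero. If the orbit has least period $p$, it lies in $X$, so $2\pi/p\le a$. Integrating the function $\phi_tx\mapsto e^{2\pi it/p}$ against $\nu_x=\nu_y$ gives $1=e^{2\pi is/p}$, and again $y=x$.

\emph{Modulus.} Let $0<r=|x-y|<1$ and $t_0=\log(1/r)/(2L)$. For $|t|\le t_0$, Gr\"onwall's inequality gives $|\phi_tx-\phi_ty|\le\sqrt r$. For $|t|>t_0$ one has $e^{-W(|t|)}\le\omega(r)$. The map $G$ is bounded and Lipschitz, so \eqref{eq:window} yields
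\[
\|K_x-K_y\|_H=\|\Psi(x)-\Psi(y)\|\le C(\sqrt r+\omega(r)).
\]
Finally, $W(t)=o(t)$ implies $\sqrt r=O(\omega(r))$ as $r\to0$.
\end{proof}

Neither the Lipschitz constant of $f$ nor its Lyapunov exponents appear in the least norm. Their effect is on the regularity of the kernel.

\section{Impact of Instability on the Kernel}\label{sec:regularity}

Distinct points $x,y\in\Lambda$ are \emph{exponentially asymptotic} if $|\phi_tx-\phi_ty|\le Ce^{-\lambda|t|}$, for some $\lambda>0$, either for all $t\ge0$ or for all $t\le0$.

\begin{theorem}\label{thm:modulus}
Suppose that $\Lambda$ contains an exponentially asymptotic pair. This holds, in particular, if $f$ is $C^2$ and the system has positive entropy. Then for every modulus $\omega$,
\[
\beta_\omega=
\begin{cases}
2\pi/P,&J(\omega)<\infty,\\
\infty,&J(\omega)=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
The first case is Theorem \ref{thm:norm}. Suppose that $H$ is separating, has modulus $\omega$, and makes $A_f$ bounded. For an exponentially asymptotic pair, set
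\[
F(z)=e^{zA_f^*}(K_x-K_y).
\]
This function is entire, of exponential type, and nonzero. By Lemma \ref{lem:linear} it equals $K_{\phi_tx}-K_{\phi_ty}$ on $\R$, where it is therefore bounded. On one half-line, $\|F(t)\|\le C\omega(e^{-\lambda|t|/2})$ for large $|t|$. Lemma \ref{lem:type}(c), applied to a multiple of $F$, gives $J(\omega)<\infty$.

Now let $f$ be $C^2$ with positive entropy, and regard the compactly supported field as a field on a large torus. The variational principle gives an ergodic measure of $\phi_1$ on $\Lambda$ with positive entropy. By (E3), its conditional measures on the atoms of $\phi_1\xi$ are not almost all point masses. Almost all of them are carried by $\Lambda$, so some unstable manifold contains two points of $\Lambda$.
\end{proof}

For these systems, the expectation expressed in \cite{rrkj} is correct for every separating space with a H\"older feature map. The same integral shows that it fails, even for smooth kernels, when trajectories separate slowly.

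\begin{theorem}\label{thm:smooth}
Let $X$ be a compact $C^\infty$ submanifold without boundary, let $f$ be $C^\infty$ and tangent to $X$, and put $M(t)=\sup_{|s|\le t}\|D\phi_s|_{TX}\|_\infty$.
\begin{enumerate}
\item[(a)] If $\int_1^\infty t^{-2}\log M(t)\,dt<\infty$, then for every $b>2\pi/P$ there is a separating RKHS with a $C^\infty$ kernel and $\|A_f\|\le b$.
\item[(b)] If $A_f$ is bounded over a separating RKHS with a H\"older feature map, then $\log M(t)=o(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $U(t)=\log((2+t)M(t))$. For $l\ge2$, the $l$th covariant derivative of $\phi_t|_X$ solves the linearized equation with a forcing term that is polynomial in the lower derivatives. The propagator of that equation on $[-t,t]$, over time spans at most $t$, is bounded by $M(t)$. Variation of constants and induction give $\|\phi_t\|_{C^l(X)}\le C_le^{c_lU(|t|)}$.

Choose a nondecreasing $W$ with $W/U\to\infty$ and $\int_1^\infty Wt^{-2}dt<\infty$, and use it in \eqref{eq:feature}. By \eqref{eq:window}, the integrals may be differentiated in $x$ any number of times, with uniform convergence in $\ell^2(H_0)$. Hence the kernel is $C^\infty$. The proofs of separation and of $\|A_f\|\le b$ are unchanged.

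(b) A nonzero Lyapunov exponent of an ergodic measure gives a stable or unstable manifold of positive dimension \cite{ruelle}, and hence an exponentially asymptotic pair in $\Lambda=X$. By Theorem \ref{thm:modulus}, all exponents vanish. The uniform exponential growth rate of a continuous matrix cocycle is the supremum of its top exponents over ergodic measures \cite{schreiber}. Applying this in both time directions completes the proof.
\end{proof}

\section{The Dimension of Embedded Chaotic Dynamics}\label{sec:dimension}

Theorem \ref{thm:modulus} depends on the coordinates of $X$ and on a single pair of trajectories. It leaves open that the feature map might be H\"older on most of the attractor, or that its image might be finite dimensional for some other reason. The next theorem excludes both possibilities.

\begin{theorem}\label{thm:dimension}
Let $B$ be a bounded operator on a separable Banach space $E$. Let $\mu$ be a Borel probability measure with bounded support that is invariant and ergodic under $T=e^B$. If $h_\mu(T)>0$, then every Borel set of positive $\mu$-measure has infinite Hausdorff dimension.
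\end{theorem}

Complexify $E$ if necessary, let $b=\|B\|$, and let $Z$ be the support of $\mu$. Since $TZ=Z$, the orbits $e^{tB}x$, $x\in Z$, are uniformly bounded. Rescale the norm so that
\[
\|e^{tB}(x-x')\|\le1,\qquad x,x'\in Z,\ t\in\R.
\]
For $\chi\in L^1(\R)$ define the continuous map $L_\chi:Z\to E$ by
\[
L_\chi x=\int_\R\chi(s)e^{sB}x\,ds.
\]
When $B=A_f^*$ and the points of $Z$ are kernel functions, $L_\chi x$ is again a weighted occupation kernel.

Points at distance $e^{-(b+1)R}$ remain close for time $R$. The following lemma shows that, near the edge of the spectrum of their difference, they remain close for time $qR$, with $q$ arbitrarily large.

\begin{lemma}\label{lem:edge}
Let $q\ge1$, $\varepsilon=1/(32q^2)$, $a\in\R$, and $\hat\chi\in C_c^\infty((-\infty,a+\varepsilon))$. There is a constant $C$ such that the following holds for all sufficiently large $R$. If $x,x'\in Z$ satisfy $\|x-x'\|\le e^{-(b+1)R}$, and the spectrum of $t\mapsto e^{tB}(x-x')$ lies in $[a,\infty)$, then
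\[
\|L_\chi T^kx-L_\chi T^kx'\|\le CR^{-1/2}\qquad\text{for all integers }|k|\le qR.
\]
\end{lemma}

\begin{proof}
Set $F(z)=e^{-iaz}e^{zB}(x-x')$. Then $\|F\|\le e^{-R}$ on $[-R,R]$. By Lemma \ref{lem:type}(b), $\|F\|\le1$ in the upper half-plane, and for $|s|\le2qR$ and $0<y\le R$,
\begin{equation}\label{eq:poisson}
\log\|F(s+iy)\|\le-\frac R\pi\int_{-R}^R\frac{y\,dt}{(s-t)^2+y^2}
\le-\frac{2R^2y}{10\pi q^2R^2}\le-2\varepsilon y.
\end{equation}
Let
\[
\psi(z)=e^{iaz}\chi(z)=\frac1{2\pi}\int\hat\chi(\xi)e^{-i(\xi-a)z}\,d\xi.
\]
A direct bound and two integrations by parts give $|\psi(s+iy)|\le C_1e^{\varepsilon y}/(1+s^2)$ for $y\ge0$. The contour may therefore be shifted, and
\[
L_\chi T^kx-L_\chi T^kx'=e^{iak}\int_\R\psi(s+iy)F(k+s+iy)\,ds.
\]
Use \eqref{eq:poisson} for $|s|\le qR$ and $\|F\|\le1$ elsewhere. The norm of the integral is at most $C_1(\pi e^{-\varepsilon y}+2e^{\varepsilon y}/R)$. Take $y=(\log R)/(2\varepsilon)$, which is at most $R$ for large $R$.
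\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
If $\mu(A)>0$, then $\bigcup_{k\in\mathbb Z}T^kA$ has full measure. It has the same dimension as $A$, because $T$ is bi-Lipschitz. It suffices to treat a set $A\subset Z$ of full measure. Fix $0<h<h_\mu(T)$ and an integer $q\ge1$. It will be shown that
\begin{equation}\label{eq:goal}
\dim_HA\ge\frac{qh}{b+1}.
\end{equation}
Since $q$ is arbitrary, this proves the theorem.

\emph{Step 1: slicing the band.} Let $\varepsilon=1/(32q^2)$ and $a_j=-b+j\varepsilon$ for $0\le j\le m$, where $a_m>b$. For each $j$ choose a sequence $(\chi_{j,l})_{l\ge1}$ that is $L^1$-dense in
\[
\mathcal C_j=\{\chi:\hat\chi\in C_c^\infty((-\infty,a_j))\}.
\]
Define $\pi_j:Z\to E^{\mathbb N}$ by $\pi_jx=(L_{\chi_{j,l}}x)_l$, and give $E^{\mathbb N}$ the metric $d(w,w')=\sum_l2^{-l}\min(1,\|w_l-w_l'\|)$. Then $\pi_jx=\pi_jx'$ exactly when the spectrum of $e^{tB}(x-x')$ lies in $[a_j,\infty)$.

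The $\sigma$-algebra $\mathcal F_j$ generated by $\pi_j$ is also generated by all $L_\chi$ with $\chi\in\mathcal C_j$. These classes increase and are translation invariant, so the $\mathcal F_j$ increase and are $T$-invariant. By Lemma \ref{lem:type}(a), $\mathcal F_0$ is trivial and $\mathcal F_m$ is the Borel $\sigma$-algebra. Let $\mu_x^j$ be the conditional measures of $\mu$ on the fibers of $\pi_j$.

Lemma \ref{lem:edge}, applied to finitely many coordinates, shows that for every $\delta>0$ there is $R_\delta$ such that, for $R\ge R_\delta$ and $j<m$,
\begin{equation}\label{eq:shadow}
\begin{gathered}
\pi_jx=\pi_jx'\ \text{ and }\ \|x-x'\|\le e^{-(b+1)R}\\
\Longrightarrow\quad d(\pi_{j+1}T^kx,\pi_{j+1}T^kx')\le\delta\quad\text{for }0\le k\le qR.
\end{gathered}
\end{equation}

\emph{Step 2: distributing the entropy.} The Borel subsets of $E^{\mathbb N}$ whose boundaries are null for $(\pi_{j+1})_*\mu$ form a generating algebra. By (E2), there are finite partitions $\mathcal Q_j$ from these algebras, identified with their preimages under $\pi_{j+1}$, and real numbers $h_j<h(\mathcal Q_j\mid\mathcal F_j)$ such that
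\[
h_0+\dots+h_{m-1}\ge h.
\]
Choose $\eta>0$ with $h_j+\eta\log|\mathcal Q_j|<h(\mathcal Q_j\mid\mathcal F_j)$ for all $j$.

Let $\partial_j$ be the set of $x\in Z$ for which $\pi_{j+1}x$ is at distance at most $\delta$ from the complement of its atom. Since the boundaries are null, $\delta$ can be fixed so that $\mu(\partial_j)<\eta$ for all $j$. By (E1) and the ergodic theorem, there are $N_0$ and Borel sets $\Omega_j$ with $\mu(\Omega_j)\ge1-1/(4m)$ such that, for $x\in\Omega_j$ and all $N\ge N_0$,
\begin{equation}\label{eq:good}
\mu_x^j(\mathcal Q_j^N(x))\le e^{-Nh_j}|\mathcal Q_j|^{-\eta N},
\qquad
\#\{0\le k<N:T^kx\in\partial_j\}\le\eta N.
\end{equation}

\emph{Step 3: the gain from one slice.} Let $R\ge\max(R_\delta,N_0)$ be an integer, let $N=qR$, and let $U\subset Z$ be a Borel set with $\diam U\le e^{-(b+1)R}$. Define
\[
D_j(U)=\{x:\mu_x^j(U)>4m\,e^{-Nh_j}\mu_x^{j+1}(U)\}\in\mathcal F_{j+1}.
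\]
The claim is that
\begin{equation}\label{eq:slice}
\mu\big(U\cap\Omega_j\cap D_j(U)\big)\le\frac{\mu(U)}{4m}.
\end{equation}

Fix a typical fiber $Y$ of $\pi_j$, with conditional measure $\nu$, and suppose that $U\cap\Omega_j\cap Y$ contains a point $x$. If $x'$ is another point of this set, then by \eqref{eq:shadow} the points $T^kx$ and $T^kx'$ lie in the same atom of $\mathcal Q_j$ whenever $0\le k<N$ and $T^kx\notin\partial_j$. By the second inequality in \eqref{eq:good}, the set $U\cap\Omega_j\cap Y$ meets at most $|\mathcal Q_j|^{\eta N}$ atoms of $\mathcal Q_j^N$.

Let $V\in\mathcal F_{j+1}$ be the union of these atoms. Each of them contains a point of $\Omega_j\cap Y$, so the first inequality in \eqref{eq:good} gives $\nu(V)\le e^{-Nh_j}$. Disintegrating $\nu$ over $\mathcal F_{j+1}$ yields
\[
\nu\big(U\cap\Omega_j\cap D_j(U)\big)
\le\int_{V\cap D_j(U)}\mu_{x'}^{j+1}(U)\,d\nu(x')
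\le\nu(V)\,\frac{e^{Nh_j}\nu(U)}{4m}\le\frac{\nu(U)}{4m}.
\]
The resulting bound is trivial on fibers that miss $U\cap\Omega_j$. Integration over the fibers proves \eqref{eq:slice}.

\emph{Step 4: multiplying the gains.} Take a countable cover of $A$ by sets of sufficiently small diameter. Pass to closures, intersect with $Z$, make the sets disjoint, and discard null sets. This gives disjoint Borel sets $U_i$ with $\sum_i\mu(U_i)=1$, without increasing any diameter. An ergodic measure with positive entropy has no atoms, so $\diam U_i>0$. Let $R_i$ be the largest integer with $\diam U_i\le e^{-(b+1)R_i}$, and apply Step 3 to each pair $(U_i,R_i)$.

Summing \eqref{eq:slice} over $i$ and $j$, and adding the complements of the $\Omega_j$, removes a set of measure at most $1/2$. If $U_i$ contains a remaining point $x$, then
\[
\mu_x^j(U_i)\le4m\,e^{-qR_ih_j}\mu_x^{j+1}(U_i),\qquad0\le j<m.
\]
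Since $\mu_x^0=\mu$ and $\mu_x^m(U_i)\le1$, it follows that $\mu(U_i)\le(4m)^me^{-qhR_i}$. Therefore
\[
\frac12\le(4m)^m\sum_ie^{-qhR_i}\le(4m)^me^{qh}\sum_i(\diam U_i)^{qh/(b+1)}.
\]
The constants do not depend on the cover, which proves \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:dimension}
\begin{enumerate}
\item[(a)] If $B$ is a bounded operator on a separable Banach space, then every compact invariant set of $\dot v=Bv$ with finite Hausdorff dimension has zero topological entropy.
\item[(b)] In the setting of Section \ref{sec:problem}, let $A_f$ be bounded over a separating RKHS, and let $\mu$ be an ergodic measure of $\phi_1|_\Lambda$ with positive entropy. Then $\{K_x:x\in\Lambda\}$ has infinite Hausdorff dimension, and the feature map is not H\"older on any Borel set of positive $\mu$-measure.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from the variational principle. In (b), $H$ is separable, and by Lemma \ref{lem:linear} the feature map is a homeomorphism that conjugates $\phi_1|_\Lambda$ to a restriction of $e^{A_f^*}$. Apply Theorem \ref{thm:dimension} to the image of $\mu$, and note that an $\alpha$-H\"older image of a subset of $\R^n$ has dimension at most $n/\alpha$.
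\end{proof}

\begin{remark}
Boundedness of the generator is essential. The map $x\mapsto(t\mapsto\phi_tx)$ is a Lipschitz injection of $\Lambda$ into $L^2(\R,e^{-3L|t|}dt;\R^n)$, and it conjugates the flow to translation. Translation is a strongly continuous group on this space, and its time-one map is bounded and invertible. Both therefore have compact invariant sets of finite dimension and positive entropy.
\end{remark}

\begin{remark}
The conclusion is close to optimal. Apply Theorem \ref{thm:norm} with $\omega(e^{-t})=\exp(-t/\log^pt)$ for large $t$, where $p>1$, and cover $X$ by $O(r^{-n})$ balls of radius $r$. The number $\mathcal N(\epsilon)$ of $\epsilon$-balls needed to cover the image of $X$ then satisfies
\[
\log\mathcal N(\epsilon)=O\big(\log(1/\epsilon)\,(\log\log(1/\epsilon))^p\big).
\]
For positive entropy, Corollary \ref{cor:dimension} forces $\log\mathcal N(\epsilon)/\log(1/\epsilon)\to\infty$.
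\end{remark}

\section{Examples}\label{sec:examples}

\begin{system}
The first benchmark of \cite{rrkj} is
\[
\dot x_1=2x_1-x_1x_2,\qquad\dot x_2=2x_1^2-x_2.
\]
The function $V=2x_1^2+(x_2-3)^2$ satisfies $\dot V\le9-V$, so $X=\{V\le40\}$ is forward invariant. The line $x_1=0$ is invariant and $\operatorname{div}(f/x_1)=-1/x_1$, so Dulac's criterion gives $P=\infty$. The origin is a saddle in the interior of $X$, and its unstable manifold lies in $\Lambda$. By Theorem \ref{thm:modulus}, $\beta_\omega=0$ when $J(\omega)<\infty$, and $\beta_\omega=\infty$ otherwise.
\end{system}

\begin{system}
The second benchmark is the Lorenz system with the classical parameters, with $X$ a trapping ellipsoid. It has positive entropy \cite{tucker}, so Theorem \ref{thm:modulus} and Corollary \ref{cor:dimension} apply. Its attractor is a compact invariant set of a bounded linear differential equation after a continuous change of variables, and every such copy has infinite Hausdorff dimension. The shortest period found numerically is about $1.5587$ \cite{viswanath}. If that value is $P$, then $\beta\approx4.03$, although the Jacobian at the origin has an eigenvalue near $-22.8$.
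\end{system}

\begin{system}
The horocycle flow of a closed hyperbolic surface is mixing, has no periodic orbits, and satisfies $M(t)=O(t^2)$. By Theorem \ref{thm:smooth}, its Liouville operator has arbitrarily small norm over suitable separating spaces with $C^\infty$ kernels. The same holds for $\dot\theta=1-\cos\theta$ on the circle. In contrast, $\dot\theta=\sin\theta$ has no bounded Liouville operator over any separating space with a H\"older feature map.
\end{system}

\section{Discussion}\label{sec:discussion}

The kernels of Section \ref{sec:norm} are built from the flow, so they do not by themselves provide an identification algorithm. Some dependence on $f$ is unavoidable. Suppose that $D_l=x_1^l\,\partial/\partial x_1$, $l=0,1,2$, are all bounded over a RKHS of continuously differentiable functions on a ball. The relations $[D_1,D_0^k]=-kD_0^k$ and $[D_1,D_2^k]=kD_2^k$ force $D_0^k=D_2^k=0$ for $k>2\|D_1\|$. Every function in the space is then a polynomial in $x_1$ that is annihilated by $D_2^k$, and so it is independent of $x_1$. Thus no such separating space makes the whole quadratic dictionary of \cite{rrkj} bounded.

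The separating spaces considered here are also not universal in general. By the proof of the lower bound in Theorem \ref{thm:norm}, their restrictions to a periodic orbit are trigonometric polynomials of bounded degree.

One range remains undecided. Theorem \ref{thm:smooth} does not determine whether a smooth kernel exists when $\log M(t)=o(t)$ but $\int_1^\infty t^{-2}\log M(t)\,dt=\infty$.

\section{Conclusion}

On a compact forward invariant set, weighted occupation kernels make the Liouville operator of any Lipschitz system bounded over a separating RKHS, and the infimum of its norm depends only on the periods. For $C^2$ systems with positive entropy, a logarithmic integral gives the exact limit on the continuity of the kernel. Positive entropy also forces the embedded invariant set to have infinite Hausdorff dimension, and this last restriction holds for every linear differential equation with a bounded generator on a separable Banach space.

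\begin{thebibliography}{99}
\bibitem{bsw} A. Borichev, M. Sodin, and B. Weiss, \emph{Spectra of stationary processes on $\mathbb Z$}, in 50 Years with Hardy Spaces, Birkh\"auser, 2018.
\bibitem{dgs} S. Das, D. Giannakis, and J. Slawinska, \emph{Reproducing kernel Hilbert space compactification of unitary evolution groups}, Appl. Comput. Harmon. Anal., 54 (2021).
\bibitem{down} T. Downarowicz, \emph{Entropy in Dynamical Systems}, Cambridge University Press, 2011.
\bibitem{feldman} N. S. Feldman, \emph{Linear chaos?}, manuscript, 2001.
\bibitem{gj} Y. Gutman and L. Jin, \emph{Mean dimension and an embedding theorem for real flows}, Fund. Math., 251 (2020).
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{iis} M. Ikeda, I. Ishikawa, and Y. Sawano, \emph{Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions}, J. Math. Anal. Appl., 511 (2022).
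\bibitem{ingham} A. E. Ingham, \emph{A note on Fourier transforms}, J. London Math. Soc., 9 (1934).
\bibitem{koosis} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{ka} M. D. Kvalheim and P. Arathoon, \emph{Linearizability of flows by embeddings}, arXiv:2305.18288.
\bibitem{ly} F. Ledrappier and L.-S. Young, \emph{The metric entropy of diffeomorphisms, Parts I and II}, Ann. of Math., 122 (1985).
\bibitem{los} Z. Liu, N. Ozay, and E. D. Sontag, \emph{Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings}, Automatica, 176 (2025).
\bibitem{rkgj} J. A. Rosenfeld, R. Kamalapurkar, L. F. Gruss, and T. T. Johnson, \emph{Dynamic mode decomposition for continuous time systems with the Liouville operator}, J. Nonlinear Sci., 32 (2022).
\bibitem{rrkj} J. A. Rosenfeld, B. Russo, R. Kamalapurkar, and T. T. Johnson, \emph{The occupation kernel method for nonlinear system identification}, arXiv:1909.11792.
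\bibitem{rota} G.-C. Rota, \emph{On models for linear operators}, Comm. Pure Appl. Math., 13 (1960).
\bibitem{ruelle} D. Ruelle, \emph{Ergodic theory of differentiable dynamical systems}, Publ. Math. IH\'ES, 50 (1979).
\bibitem{schreiber} S. J. Schreiber, \emph{On growth rates of subadditive functions for semiflows}, J. Differential Equations, 148 (1998).
\bibitem{tucker} W. Tucker, \emph{A rigorous ODE solver and Smale's 14th problem}, Found. Comput. Math., 2 (2002).
\bibitem{viswanath} D. Viswanath, \emph{Symbolic dynamics and periodic orbits of the Lorenz attractor}, Nonlinearity, 16 (2003).
\bibitem{yorke} J. A. Yorke, \emph{Periods of periodic solutions and the Lipschitz constant}, Proc. Amer. Math. Soc., 22 (1969).
\bibitem{zeng} Z. Zeng, Z. Yue, A. Mauroy, J. Gon\c{c}alves, and Y. Yuan, \emph{A sampling theorem for exact identification of continuous-time nonlinear dynamical systems}, IEEE Trans. Automat. Control, 69 (2024).
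\end{thebibliography}

\end{document}
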